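# What Is Batch Selection Worth? Fixed Blocking for Entity Resolution on Random Data with Reference Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entity resolution with an error-free oracle that clusters $b$ records per call. Choosing the batch of highest estimated gain is NP-hard, and we ask how many calls a clever choice can save. We answer this for $N$ random records from an arbitrary known distribution, where each entity has one marked reference record and its other records are independent noisy copies of it. A sequence of blocks fixed before seeing the data comes within $\varepsilon$ of the expected recall of every adaptive, computationally unbounded scheduler. It does so at every budget, using $O_\varepsilon((\log N/\log\log N)^2)$ times as many calls in expectation. This factor is tight when blocks are credited with the matches they guarantee. For records with many independent, identically distributed attributes, we deduce the exact exponent of the optimal number of calls.

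## I. Batch Selection versus Blocking

Entity Resolution (ER) groups the records of a dataset by the real-world entity they describe. Balzotti, Firmani, Gagliardelli and Simonini [1] study ER with an oracle that partitions any batch of at most $b$ records. They show that maximizing the estimated gain of a batch is NP-hard, by reduction from the Heaviest Subgraph Problem (HSP). Their algorithm therefore looks for heavy communities in the similarity graph and adapts its batches to earlier answers.

This leaves open what the hard problem is worth. A scheduler with unlimited computation can exploit every dense subgraph that happens to occur in the data, as well as transitivity and past answers. At the other extreme, *blocking* assigns each record to blocks by looking at that record alone. How many more oracle calls does blocking need?

We study this question when every entity has a marked *reference record*, as when records are linked to a master table. The other records are independent noisy copies of their references. The distribution is arbitrary but known, and entities may be much larger than a batch. Throughout, $N$ is the number of records and
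$$\Gamma=(\ln N/\ln\ln N)^2 .$$

**Contributions.** In this model we prove the following.

- One data-independent sequence of blocks competes with all schedulers at all budgets. It loses at most $\varepsilon$ in expected recall and a factor $O_\varepsilon(\Gamma)$ in expected calls (Theorem III.1). We do not claim that it can be computed efficiently.
- The factor $\Gamma$ is optimal up to a constant, for the load and guaranteed recall of Definition 1 (Theorem IV.1).
- For i.i.d. attributes, a single-letter formula gives the exponent of the optimal number of calls (Theorem IV.2). Depending on the data, a batch is worth between $b^{1+o(1)}$ and $b^{2+o(1)}$ pairwise queries, and both extremes occur.

**Paper organization.** Section II gives the model and the main lemmas. Section III constructs the blocking. Section IV proves tightness and computes the exponent. Sections V and VI contain related work and conclusions.

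## II. Preliminaries and Theoretical Results

### A. Problem Definition

A *population* is a distribution $P$ on a finite set $\mathcal Z\times\mathcal X$, with positive marginals $P_Z$ and $P_X$. The dataset has $k\ge1$ *references* and $n\ge1$ *duplicates*, with $N=k+n\ge16$.

The references have independent descriptions $Z_1,\dots,Z_k\sim P_Z$. Each duplicate $i$ independently picks a uniform *owner* $o_i\in[k]$ and a description $X_i\sim P(\cdot\mid Z_{o_i})$. An entity consists of a reference and its duplicates. The *true pair* of $i$ is $(Z_{o_i},X_i)$, and it has law $P$.

To break ties, we append an independent uniform tag from $[0,1]$ to every description. This makes $P_Z$ and $P_X$ atomless. All sets are assumed measurable.

A *scheduler* knows $P$, all descriptions, and which records are references. It chooses batches of at most $b\ge2$ records, adaptively and possibly at random. As in [1], a *match edge* is a pair of records of the same entity. *Recall* is the fraction of match edges that follow from the answers by transitivity. Let $\rho(T)$ be the supremum of the expected recall over all schedulers that make at most $T$ calls.

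Define the measures $\mu=kP_Z$ and $\nu=nP_X$. Ignoring tags, set
$$w(z,x)=\frac{P(z,x)}{k\,P_Z(z)P_X(x)},\qquad \Lambda(x)=\sum_{e=1}^k w(Z_e,x).$$
The similarity $w$ is a scaled likelihood ratio, in the spirit of [2]. For every $F\subseteq\mathcal Z\times\mathcal X$,
$$\int_F w\,d\mu\,d\nu=nP(F).\tag{1}$$
Given the references, the pairs $(o_i,X_i)$ are independent, and
$$\Pr(o_i=e,\ X_i\in dx)=w(Z_e,x)\,P_X(dx).\tag{2}$$
In particular, $X_i$ has conditional density $\Lambda$ with respect to $P_X$.

**Definition 1.** Let $h=\lfloor b/2\rfloor$. A *block* is a set $A\times B\subseteq\mathcal Z\times\mathcal X$. Suppose that $a$ references fall in $A$ and $c$ duplicates fall in $B$. Split each side into as few groups of size at most $h$ as possible. Every reference group, together with every duplicate group, forms a *piece*. The *load* of the block is the expected total size of its pieces,
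$$\mathbb E\big[a\lceil c/h\rceil+c\lceil a/h\rceil\big].$$
A *blocking* is a finite list of blocks chosen independently of the data, and its load is the sum of their loads. A duplicate is *covered* if its true pair lies in a block. The *coverage* is the probability of this event. The *guaranteed recall* is the expected fraction of match edges that have no uncovered duplicate as an endpoint.

We pack the pieces into batches in order, opening a new batch whenever the next piece does not fit. This takes at most $2\,\mathrm{load}/b+1$ calls in expectation. Each covered duplicate shares a batch with its owner, so the guaranteed recall is attained.

**Problem 1.** How much larger than $bT$ must the load of a blocking be for its guaranteed recall to approach $\rho(T)$?

### B. Bounds on Load and Recall

Let $\mathcal X_0$ be the set of $x$ such that $P(w(Z,x)\le1\mid X=x)\ge\frac12$.

**Lemma II.1.** Let $\bar a=\mu(A)$ and $\bar c=\nu(B)$.

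(i) The load of $A\times B$ is at most $2\bar a\bar c+2nP(A\times B)$. It is also at most $\bar a+\bar c+6(\bar a+1)\bar c/b$.

(ii) If $k\ge2$ and $B\subseteq\mathcal X_0$, the load is at least $\frac1{50}\big(\bar a\bar c/b+\min\{\bar a\bar c,\ \bar a+\bar c\}\big)$.

*Proof.* We have $\mathbb E[ac]=nP(A\times B)+(1-1/k)\bar a\bar c$. The total size of the pieces is at most $2ac$, and at most $a+c+2ac/h$. Since $h\ge b/3$, this gives (i).

The total size is at least $2ac/h$, so the load is at least $\bar a\bar c/b$. The total size is also at least $c\mathbf 1_{a\ge1}+a\mathbf 1_{c\ge1}$. A duplicate is independent of the $k-1$ references that do not own it, so
$$\mathbb E[c\mathbf 1_{a\ge1}]\ge\bar c\,(1-e^{-\bar a/2})\ge\bar c\min\{1,\bar a\}/3 .$$

Let $c'$ count the duplicates in $B$ with $o_i\ne1$ whose true pair has $w\le1$. This count is independent of $Z_1$. Put $p(z)=P(X\in B,\ w(z,X)\le1\mid Z=z)$. Then $p(z)\le kP_X(B)$ and $P_X(B)/2\le\mathbb E\,p(Z)\le P_X(B)$. Hence $\bar c/4\le\mathbb Ec'\le\bar c$, and
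$$\mathbb E[c'(c'-1)]\le n^2\big((\mathbb Ep)^2+\mathbb E[p^2]/k\big)\le2\bar c^2 .$$
The second moment inequality gives $\Pr(c'\ge1)\ge\min\{1,\bar c\}/48$. By symmetry among the references, $\mathbb E[a\mathbf 1_{c\ge1}]\ge\bar a\min\{1,\bar c\}/48$. The load is therefore at least $\min\{\bar a\bar c,\bar a+\bar c\}/48$, and (ii) follows. ∎

**Lemma II.2.** For any random set $\mathcal D$ of duplicates, the expected fraction of match edges with an endpoint in $\mathcal D$ is at most $3\sqrt{\mathbb E|\mathcal D|/n}$.

*Proof.* Put $s=n/k$. By convexity, there are always at least $n(1+s)/2$ match edges. The number of match edges at a given duplicate has law $1+\mathrm{Bin}(n-1,1/k)$. Its second moment is at most $1+3s+s^2\le\frac54(1+s)^2$. Cauchy–Schwarz gives the claim with constant $\sqrt5$. ∎

Consequently, a blocking with coverage $\pi$ satisfies
$$1-3\sqrt{1-\pi}\ \le\ \text{guaranteed recall}\ \le\ 3\sqrt\pi.\tag{3}$$
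Taking $\mathcal D$ to be the set of queried duplicates also gives $\rho(T)\le3\sqrt{bT/n}$.

### C. Sampling Creates Only Mildly Heavy Subgraphs

Fix $K\ge1$, and call a duplicate *regular* if $1/K\le\Lambda(X_i)\le K$. The next lemma is the main step. It bounds the value of HSP on the data when the population has no heavy block. For sets of records $S,V$ on opposite sides, $u(S,V)$ denotes the sum of $u$ over all pairs between them.

**Lemma II.3.** Let $u:\mathcal Z\times\mathcal X\to[0,1]$ satisfy
$$\int_{A\times B}u\,d\mu\,d\nu\le\mu(A)+\nu(B)\quad\text{whenever }\mu(A),\nu(B)\le b.\tag{4}$$
If $N\ge N_0(K)$, the following holds with probability at least $1-1/N$. For every set $S$ of at most $b$ references and every set $V$ of at most $b$ regular duplicates,
$$u(S,V)\le200\,\Gamma\,(|S|+|V|).$$

*Proof.* Put
$$\ell=\ln N,\qquad\theta=\sqrt\ell,\qquad L=2\ell/\ln\ell,\qquad M=\lceil10\ell/\ln\ell\rceil ,$$
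so that $\theta^L=N$. We may assume $b>4M$, since otherwise the bound $u(S,V)\le|S||V|$ suffices.

In this proof, a *record* is a reference or a regular duplicate. Its description is a point of $\Omega=\mathcal Z\sqcup\mathcal X$, which carries the measure $\sigma=\mu+\nu$ of total mass $N$. By (2) and regularity, for every $G\subseteq\Omega^j$,
$$\mathbb E\,\#\{\text{ordered } j\text{-tuples of distinct records in }G\}\le K^j\sigma^j(G).\tag{5}$$

*Step 1: fingerprints.* For a sequence $y=(z_1,\dots,z_r)$ in $\mathcal Z$, define
$$\varphi_y(x)=\sum_{j\le r}u(z_j,x),\qquad g_y(x)=\min\{1,\theta^{\varphi_y(x)}/N\},\qquad\Psi_y=\int g_y\,d\nu .$$
We say that $y$ *saturates* $x$ if $\varphi_y(x)\ge L$. It *forbids* $z$ if $\int u(z,x)g_y(x)\,d\nu(x)>2$. We call $y$ a *fingerprint* if $0\le r\le b/(4M)$ and no $z_j$ is forbidden by $(z_1,\dots,z_{j-1})$.

Appending $z$ multiplies $g_y(x)$ by at most $\theta^{u(z,x)}\le1+\theta u(z,x)$. Since $\Psi_\emptyset\le1$, every fingerprint satisfies
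$$\Psi_y\le1+2\theta r<b.$$
The saturated set has measure at most $\Psi_y$, because $g_y=1$ on it.

The forbidden set also has measure at most $\Psi_y$. Otherwise it contains a set $A$ with $\Psi_y<\mu(A)\le b$. Let $B$ be a set of measure $\Psi_y$ on which $x\mapsto\int_Au(z,x)\,d\mu(z)$ takes its largest values. As $0\le g_y\le1$, condition (4) gives the contradiction
$$2\mu(A)<\int_{A\times\mathcal X}u\,g_y\,d\mu\,d\nu\le\int_{A\times B}u\,d\mu\,d\nu\le\mu(A)+\Psi_y<2\mu(A).$$
Thus the set $C(y)\subseteq\Omega$ of saturated or forbidden points has measure at most $4\theta(r+1)$.

*Step 2: few records lie in $C(y)$.* Consider the event that some fingerprint, made of $r$ distinct records, has at least $s_r=M(r+1)$ other records in $C(y)$. By (5), its probability is at most
$$\sum_{r\ge0}(KN)^r\frac{(4K\theta(r+1))^{s_r}}{s_r!}\le\sum_{r\ge0}(KN)^r\Big(\frac{4eK\theta}{M}\Big)^{M(r+1)}.$$
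For large $N$ we have $4eK\theta/M\le\ell^{-2/5}$, and hence $(4eK\theta/M)^M\le N^{-4}$. The sum is then at most $2N^{-4}$.

Conditions (4) and (5) are symmetric in the two sides. The same bound therefore holds for fingerprints taken from $\mathcal X$. From now on, assume that neither event occurs.

*Step 3: a record of small degree.* Let $S,V$ be nonempty sets of records on opposite sides, with $|S|\le|V|=m\le b$. We claim that some $x\in V$ satisfies $u(S,x)\le8M(L+2)$. This is clear if $|S|<4M$.

Otherwise, build a fingerprint from $S$ in $r^*=\lfloor|S|/(4M)\rfloor\ge1$ steps. A record of $S$ is *available* if it is neither used nor currently forbidden. Its *gain* is its total weight to the currently unsaturated records of $V$. At each step, append an available record of maximum gain. By Step 2, fewer than $Mj+j\le4Mj\le|S|$ records are unavailable at step $j$, so the process is well defined.

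Let $V^*\subseteq V$ be the set of records that are unsaturated at the end. Fewer than $M(r^*+1)\le m/2$ records are saturated, so $|V^*|\ge m/2$.

List the weights $u(z,V^*)$, for $z\in S$, as $d_1\ge d_2\ge\cdots$. At step $j$, one of the first $4Mj$ records of this list is available. The gain at that step is thus at least $d_{4Mj}$. On the other hand, each record of $V$ contributes at most $L+1$ to the sum of all gains. Since $d_1\le m$,
$$u(S,V^*)\le4Mm+4M\sum_{j=1}^{r^*}d_{4Mj}\le4M(L+2)m .$$
Averaging over $V^*$ proves the claim.

Finally, $8M(L+2)=(160+o(1))\Gamma\le200\Gamma$. Repeatedly deleting a record of small degree from the larger side proves the lemma. ∎

### D. Accounting for Adaptivity and Transitivity

A duplicate *meets* an entity if it shares a batch with another record that belongs to that entity. It is *linked* if it meets its own entity. No match edge at an unlinked duplicate is discovered.

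Given $F\subseteq\mathcal Z\times\mathcal X$, define the *exposure* of duplicate $i$ as
$$m_i=\sum_{e\text{ met by }i}(w\mathbf 1_F)(Z_e,X_i).$$

**Lemma II.4.** For every scheduler and every $i$, the probability that $i$ is regular, is linked, has its true pair in $F$, and satisfies $m_i\le K^{-2}$ is at most $1/K$.

*Proof.* Condition on all descriptions, on the scheduler's coins, and on all owners except $o_i$. Assume that $i$ is regular. By (2), $\Pr(o_i=e)\le Kw(Z_e,X_i)$.

Consider the fictitious run in which $i$ matches no other record. The scheduler may behave arbitrarily on answer sequences of probability zero. Let $G_t$ be the set of entities met by $i$ in the first $t$ batches of this run, with $G_0=\emptyset$. Let $G^*$ be the largest of these nested sets whose $w\mathbf 1_F$-weight to $X_i$ is at most $K^{-2}$. This set does not depend on $o_i$.

Suppose that the real run first links $i$ in batch $t$. Then both runs have the same first $t$ batches. Hence $o_i\in G_t$, and the weight of $G_t$ is at most $m_i$. The event in the statement therefore implies that $o_i\in G^*$ and $(Z_{o_i},X_i)\in F$. This has probability at most $K\cdot K^{-2}$. ∎

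## III. Proposed Approach: Heavy Blocks of the Population

The algorithm of [1] extracts disjoint heavy communities from the observed similarity graph. We instead extract overlapping heavy blocks from the population.

**Algorithm 1** (input: $P,k,n,b$ and a threshold $0<\lambda\le1$)

1. For each untagged pair with $w(z,x)\ge\lambda$, output the block $\{z\}\times\{x\}$, with all tags.
2. Set $F=\{w<\lambda\}$.
3. While some block satisfies $\mu(A),\nu(B)\le b$ and $nP(F\cap(A\times B))>\lambda(\mu(A)+\nu(B))$, output it and remove it from $F$.

**Lemma III.1.** Algorithm 1 terminates, and its output has load at most $14n/\lambda$. The final set $F$ is the set of uncovered pairs, and $u=w\mathbf 1_F/\lambda$ satisfies (4).

*Proof.* By (1), the set $\{w\ge\lambda\}$ has $(\mu\times\nu)$-measure at most $n/\lambda$. By Lemma II.1(i), line 1 has load at most $2n/\lambda+2n\le4n/\lambda$.

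A block chosen in line 3 satisfies $\mu(A)\nu(B)>\mu(A)+\nu(B)$, so both measures exceed $1$. The removed sets are disjoint, so $\sum(\mu(A)+\nu(B))\le n/\lambda$. Hence the loop terminates. By Lemma II.1(i), each such block has load at most $10(\mu(A)+\nu(B))$. Finally, (4) is the stopping condition, rewritten using (1). ∎

**Theorem III.1.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $P,k,n,b$ in the model of Section II-A, there is one data-independent sequence of blocks such that, for every $T\ge1$, some finite prefix has
$$\text{load}\le C_\varepsilon\Gamma\,bT\qquad\text{and}\qquad\text{guaranteed recall}\ge\rho(T)-\varepsilon .$$
This prefix takes at most $2C_\varepsilon\Gamma T+1$ oracle calls in expectation.

*Proof.* First fix $T$, and put $K=54/\varepsilon^2$. If $bT\le n/K$, then $\rho(T)\le\varepsilon$ and the empty blocking suffices. If $N<\max\{N_0(K),K\}$, the single block $\mathcal Z\times\mathcal X$ has load $O_\varepsilon(1)$.

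Otherwise, run Algorithm 1 with
$$\lambda=\frac{n}{400K^3\Gamma bT}\le1 .$$
By Lemma III.1, the load is at most $5600K^3\Gamma bT$.

Take any scheduler with budget $T$. Let $\mathcal D$ be the set of duplicates that it links but the blocking does not cover. Their true pairs lie in $F$. We bound $\mathbb E|\mathcal D|$ in three parts.

*Irregular duplicates.* Since $X_i$ has conditional density $\Lambda$, we have $\Pr(\Lambda(X_i)<1/K)\le1/K$. If the true pair lies in $F$, then
$$\Lambda(X_i)\le1+\sum_{e\ne o_i}w(Z_e,X_i).$$
The right side has mean at most $2$, so it exceeds $K$ with probability at most $2/K$. Irregular duplicates thus contribute at most $3n/K$.

*Regular duplicates with large exposure.* For a batch, let $S$ consist of the references of all entities represented in it, and let $V$ consist of its regular duplicates. Both sets have size at most $b$. On the event of Lemma II.3,
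$$\sum_{i\text{ regular}}m_i\le T\cdot\lambda\cdot400\Gamma b=n/K^3 .$$
At most $n/K$ regular duplicates then have $m_i>K^{-2}$. The failure of that event contributes at most another $n/K$.

*Regular duplicates with small exposure.* By Lemma II.4, these contribute at most $n/K$.

Thus $\mathbb E|\mathcal D|\le6n/K$. Every match edge that the scheduler discovers and the blocking does not guarantee has an endpoint in $\mathcal D$. By Lemma II.2, the expected fraction of such edges is at most $3\sqrt{6/K}=\varepsilon$.

To handle all budgets, concatenate the blockings for $T=1,2,4,\dots$. For a given $T$, use the prefix ending at the first power of two that is at least $T$. This multiplies the load bound by at most $4$. ∎

## IV. Analytical Evaluation

### A. The Factor Γ Is Necessary

Random data can contain complete bipartite subgraphs with $\Theta(\Gamma)$ records per side that no fixed block anticipates. We show that such subgraphs can cover almost all matches.

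**Theorem IV.1.** For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and instances $(P,k,n,b,T)$, with $N$ arbitrarily large, such that:

- a scheduler that ignores the oracle's answers has expected recall at least $1-\varepsilon$ after $T$ calls;
- every blocking with guaranteed recall at least $\varepsilon$ has load at least $c_\varepsilon\Gamma bT$.

*Proof.* Let $t$ be large, $h=\lfloor t^2/10\rfloor$ and $b=2h$. Choose a prime $q$ with $h<q\le2h$, and set $k=n=q^t$. Then $\ln N=\Theta(t\ln t)$, so $b=\Theta(\Gamma)$.

Let $\mathcal Z=\mathcal X=\mathbb F_q^{2t}\setminus\{0\}$, and let $P$ be uniform on orthogonal pairs. Let $p=(1+o(1))/q$ be the probability that two independent uniform nonzero vectors are orthogonal. Then $w$ equals $\lambda=1/(kp)=o(1)$ on orthogonal pairs and vanishes elsewhere. In particular, $\mathcal X_0=\mathcal X$.

*Every blocking is expensive.* For a block, let $f(z)$ and $g(x)$ be the fractions of tags accepted by $A$ and $B$, with $f(0)=g(0)=0$. For a nontrivial additive character $\chi$,
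$$\mathbf 1_{z\cdot x=0}=\frac1q\sum_{s\in\mathbb F_q}\chi(s\,z\cdot x).$$
For $s\neq0$, the matrix $(\chi(s\,z\cdot x))_{z,x}$ has operator norm $q^t$. Every nonzero vector has measure $k/(q^{2t}-1)\le2q^{-t}$. Using $f^2\le f$ and $g^2\le g$, the orthogonal pairs in $A\times B$ have $(\mu\times\nu)$-measure at most
$$\bar a\bar c/q+2\sqrt{\bar a\bar c}\le2\bar a\bar c/b+\bar a+\bar c .$$
Their measure is also at most $\bar a\bar c$, and by (1) it equals $nP(A\times B)/\lambda$. Lemma II.1(ii) now shows that the load of the block is at least $nP(A\times B)/(100\lambda)$. By (3), guaranteed recall $\varepsilon$ requires
$$\text{load}\ge\varepsilon^2n/(900\lambda).\tag{6}$$

*Most edges lie in many bicliques.* Ignore tags. For the moment, give the duplicates uniform descriptions $X'_i$, independent of each other and of the references. Call $(e,i)$ an *edge* if $Z_e\perp X'_i$. The expected number of edges is $nkp=n/\lambda$.

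A *witness* is a triple $(W,S,V)$, where $W$ is a $t$-dimensional subspace, $S$ is a set of $h$ references in $W$, and $V$ is a set of $h$ duplicates in $W^\perp$. It contains $h^2$ edges.

Condition on $Z_e=z$ and $X'_i=x$, with $z\perp x$. Let $Y=\sum_WY_W$ count the witnesses containing $(e,i)$, where $W$ ranges over the subspaces with $z\in W\subseteq x^\perp$. Put $d=t-1$. These subspaces correspond to the $d$-dimensional subspaces of the $2d$-dimensional space $x^\perp/\langle z\rangle$. All $Y_W$ have the same mean, and $y=\mathbb EY$ does not depend on $z$ or $x$.

Suppose that $\dim(W\cap W')=j+1$. Then also $\dim(W^\perp\cap W'^\perp)=j+1$. A uniform nonzero vector lies in $W$ with probability $\pi_1=1/(k+1)$. It lies in $W\cap W'$ with probability $\pi_2\le\pi_1q^{j-d}$. Put $\xi=\pi_2/\pi_1^2$.

Let $S_1,S_2$ be independent uniform $(h-1)$-subsets of the other $k-1$ references. To the ratio $\mathbb E[Y_WY_{W'}]/(\mathbb EY_W)^2$, the references contribute the factor
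$$\mathbb E\,\xi^{|S_1\cap S_2|}\le\sum_{r}\binom{h-1}{r}\Big(\frac{(h-1)\xi}{k-1}\Big)^r\le(1+hq^{j-d})^h .$$
The duplicates contribute the same factor. Therefore
$$\mathbb EY^2/y^2\le\mathbb E\,(1+hq^{j-d})^{2h},$$
where $j$ is determined by independent uniform choices of $W$ and $W'$.

A $d$-dimensional space has at most $4q^{r(d-r)}$ subspaces of dimension $r$. Each lies in a uniform $d$-dimensional subspace of $\mathbb F_q^{2d}$ with probability at most $q^{-dr}$. Hence $\Pr(j\ge r)\le4q^{-r^2}$. Splitting at $j=d/2$, and using $1+h\le q$ and $2h\le t^2/5$, we get
$$\mathbb EY^2/y^2\le\exp(2h^2q^{-d/2})+4q^{2h-d^2/4}=1+o(1).$$
By Chebyshev's inequality, $Y\ge y/2$ with probability $1-o(1)$.

Fix a large constant $K$. Select each witness independently with probability $\min\{1,K/y\}$, and query $S\cup V$ for each selected witness. The expected number of witnesses is $ny/(\lambda h^2)$, so at most $Kn/(\lambda h^2)$ are selected in expectation. An edge is missed with probability at most $e^{-K/2}+o(1)$. Stop after
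$$T=\lceil K^2n/(\lambda h^2)\rceil$$
calls. This truncates the list with probability at most $1/K$.

*Transfer to the real data.* Given the references, couple each $X_i$ maximally with a uniform $X'_i$, independently over $i$. The scheduler can sample $X'_i$ from what it sees, and it runs the procedure above on these descriptions. For each $x$, $\Lambda(x)$ has mean $1$ and variance at most $\lambda$. Thus $\Pr(X_i\ne X_i')\le\sqrt\lambda$.

Condition on the references, on all the $X'_i$, and on the selection. By (2), the event $\{o_i=e,\ X_i=X'_i\}$ has probability at most $\lambda$ if $(e,i)$ is an edge, and probability zero otherwise. The expected fraction of duplicates that never share a batch with their owner is therefore at most
$$\sqrt\lambda+e^{-K/2}+1/K+o(1).$$
By Lemma II.2, the expected recall is at least $1-\varepsilon$ for a suitable $K=K(\varepsilon)$ and large $t$. Finally, $n/\lambda=\Omega_\varepsilon(b^2T)=\Omega_\varepsilon(\Gamma bT)$, and (6) completes the proof. ∎

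### B. Minimum Number of Queries for Independent Attributes

Let $P=P_0^D$, where $P_0$ is a fixed distribution of a pair $(Z,X)$ on finite alphabets and $D\to\infty$. Take
$$k=\lceil e^{\kappa D}\rceil,\qquad n=\lceil e^{(\kappa+\eta)D}\rceil,\qquad b=\max\{2,\lceil e^{\beta D}\rceil\},$$
with constants $\kappa>0$, $\eta\ge0$ and $0\le\beta<\kappa+\eta$. Information is measured in nats. Put $\delta=\kappa-I(Z;X)$. By the law of large numbers, a typical true pair has $w=e^{-\delta D+o(D)}$. Define
$$\Delta=\min\Big\{\max\{\delta,0\},\ \inf_U\max\big\{I(U;Z|X),\ I(U;X|Z)-\eta,\ I(Z;X|U)+\delta-\beta\big\}\Big\},$$
where $U$ ranges over finite random variables jointly distributed with $(Z,X)$.

By the support lemma [13, App. C], $U$ can be replaced by a variable with a bounded number of values, while preserving the law of $(Z,X)$ and the entropies $H(Z|U)$, $H(X|U)$ and $H(Z,X|U)$. The bound depends only on the alphabets. In particular, the infimum is attained.

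The ground-truth benchmark $\Phi_b$ of [1] is of order $n/b$ here. The next theorem shows that not knowing the ground truth costs a factor $e^{\Delta D+o(D)}$.

**Theorem IV.2.** In this setting, for every $\gamma>0$:

- if $T\ge(n/b)\,e^{(\Delta+\gamma)D}$, then $\rho(T)\to1$;
- if $T\le(n/b)\,e^{(\Delta-\gamma)D}$, then $\rho(T)\to0$.

*Proof.* Write $R=I(U;Z,X)$, $R_Z=I(U;Z)$ and $R_X=I(U;X)$. The chain rule gives
$$R-R_X=I(U;Z|X),\quad R-R_Z=I(U;X|Z),\quad R-R_Z-R_X=I(Z;X|U)-I(Z;X).\tag{7}$$

*Upper bound.* Put $\zeta=\gamma/4$. The blocks $\{z\}\times\{x\}$ with $w\ge e^{-(\delta+\zeta)D}$ have coverage tending to $1$. By Lemma II.1(i), their load is at most $2n+2ne^{(\delta+\zeta)D}$.

Alternatively, fix a minimizing $U$. The covering and joint typicality lemmas [13, Ch. 2–3] give at most $e^{(R+\zeta)D}$ words over the alphabet of $U$ with two properties. First, a true pair is jointly typical with some word, with probability tending to $1$. Second, the sets $A_j$ and $B_j$ of descriptions jointly typical with word $j$ satisfy
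$$P_Z(A_j)\le e^{-(R_Z-\zeta)D},\qquad P_X(B_j)\le e^{-(R_X-\zeta)D}.$$
By Lemma II.1(i) and (7), the blocks $A_j\times B_j$ have load $O(ne^{(\Delta_U+3\zeta)D})$, where $\Delta_U$ is the inner maximum in the definition of $\Delta$.

Use whichever construction attains $\Delta$. By Markov's inequality, it fits in $T$ calls with probability tending to $1$. Its recall tends to $1$ by (3).

*Lower bound.* If $\delta\le0$, then $\Delta=0$ and $\rho(T)\le3\sqrt{bT/n}\to0$. Now let $\delta>0$, and suppose that $\rho(T)\ge2\varepsilon$ along a subsequence. Theorem III.1 and (3) give blockings with coverage at least $\varepsilon^2/9$ and load at most
$$Q=ne^{(\Delta-\gamma+o(1))D}.$$
Since $P(w\le1)\to1$, we have $P_X(\mathcal X_0)\to1$. Intersecting every $B_j$ with $\mathcal X_0$ loses $o(1)$ coverage and does not increase the load.

Call a block *small* if $\bar a\bar c\le\bar a+\bar c$. By Lemma II.1(ii), the small blocks have total $(\mu\times\nu)$-measure at most $50Q$. Put $\lambda=e^{-(\delta-\gamma/2)D}$. By (1), their coverage is at most $P(w>\lambda)+50\lambda Q/n$. This tends to $0$ because $\Delta\le\delta$.

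The remaining blocks therefore have coverage bounded away from $0$, and
$$\sum_j\big(\bar a_j+\bar c_j+\bar a_j\bar c_j/b\big)=O(Q).\tag{8}$$
Both the coverage and this sum are averages, over the two tags, of the corresponding quantities for sections of the blocks. By Markov's inequality, some pair of tags preserves both properties up to constants. We may thus assume that the blocks ignore tags.

Draw $(\mathbf Z,\mathbf X)$ from $P$ conditioned on being covered, and let $J$ index the first block containing it. Let $i$ be an independent uniform coordinate, and set
$$U=(J,i,\mathbf Z_{<i},\mathbf X_{<i}).$$
Compute $R,R_Z,R_X$ from the triple $(U,\mathbf Z_i,\mathbf X_i)$.

The conditioning event has probability bounded away from $0$. So the empirical distribution of the coordinates still converges to $P_0$, and so does the law of $(\mathbf Z_i,\mathbf X_i)$. It follows that
$$H(\mathbf Z,\mathbf X)=DH(Z,X)+o(D),\qquad-\mathbb E\ln P_X(\mathbf X)=DH(X)+o(D).$$
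The chain rule gives $H(\mathbf Z,\mathbf X|J)=DH(\mathbf Z_i,\mathbf X_i|U)$ and $H(\mathbf X|J)\ge DH(\mathbf X_i|U)$. In particular, $H(J)\ge DR-o(D)$.

A distribution supported on $B_j$ has relative entropy at least $-\ln P_X(B_j)$ with respect to $P_X$. Hence
$$-\mathbb E\ln P_X(B_J)\le-\mathbb E\ln P_X(\mathbf X)-H(\mathbf X|J)\le DR_X+o(D).$$
Likewise, $-\mathbb E\ln P_Z(A_J)\le DR_Z+o(D)$.

For positive numbers $v_j$, Jensen's inequality gives $\ln\sum_jv_j\ge H(J)+\mathbb E\ln v_J$. Applying it to the three sums in (8) yields
$$\max\{R-R_X,\ R-R_Z-\eta,\ R-R_Z-R_X+\kappa-\beta\}\le\Delta-\gamma+o(1).$$
Reduce $U$ to a bounded alphabet and pass to a convergent subsequence. By (7), the limit contradicts the definition of $\Delta$. ∎

### C. How Many Pairwise Queries Is a Batch Worth?

Let $\delta,\beta>0$. Applying Theorem IV.2 with $b=2$ shows that the pairwise threshold is $ne^{\delta D+o(D)}$ calls. A batch is therefore worth $b\,e^{(\delta-\Delta)D+o(D)}$ pairwise queries, where $0\le\delta-\Delta\le\beta$. Let $H_2$ denote binary entropy.

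**Corollary IV.1.** Let $Z$ be a uniform bit, and let $X$ be $Z$ flipped with probability $p\in(0,\frac12)$. Let $\eta=0$, $\delta>0$ and $0<\beta<\kappa$. Put $I=\ln2-H_2(p)$ and $p'=(1-\sqrt{1-2p})/2$.

(a) A batch is worth $b^{2+o(1)}$ pairwise queries if and only if $\kappa-\beta\ge\ln2-H_2(p')$.

(b) A batch is worth only $b^{1+o(1)}$ pairwise queries if $\beta\le I-\delta(1-2p)/p$.

*Proof.* (a) We have $\Delta=\delta-\beta$ exactly when some $U$ satisfies $I(Z;X|U)=0$ and $\max\{R-R_X,R-R_Z\}\le\delta-\beta$. When $I(Z;X|U)=0$, these two terms sum to $R-I$ by (7). Wyner [12] showed that the minimum of $R$ under this constraint is $\ln2+H_2(p)-2H_2(p')$, and that it is attained with $R_Z=R_X$. The condition is thus $H_2(p)-H_2(p')\le\delta-\beta$, as stated.

(b) The entropy form of hypercontractivity for this source [14], [15] states that $R_Z+R_X\le(2-2p)R$ for every $U$. Suppose that all three terms of the inner maximum are smaller than $\delta$. Adding the first two gives $2pR\le2R-R_Z-R_X<2\delta$. Then
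$$I-I(Z;X|U)=R_Z+R_X-R\le(1-2p)R<\delta(1-2p)/p .$$
Hence $I(Z;X|U)>\beta$, so the third term exceeds $\delta$. This contradiction shows that $\Delta=\delta$. ∎

For example, take $p=0.1$. If $n=k\approx2^{0.8D}$, batches of size $n^{0.12}$ give the full quadratic saving. If $n=k\approx2^{0.56D}$, even batches of size $\sqrt n$ do not improve the exponent of the total batch capacity $bT$ that is needed.

## V. Related Work

**ER using an oracle.** Firmani et al. [3] study progressive recall with pairwise queries, and [1] extends it to batches. CrowdER [4] covers a given similarity graph by batches. Galhotra et al. [6] use feedback to refine blocking. Black et al. [5] give worst-case bounds for learning a partition with bounded subset queries, without record descriptions. None of these works compares fixed blocking with the best batch scheduler.

**Data-independent blocking.** The closest earlier work is Dubiner's theory of bucketing codes [7]. It covers a joint distribution by rectangles and gives information-theoretic bounds on their cost. Up to constants, our expression (8) divided by $b$ is his cost for tables of $k/b$ and $n/b$ points. Mapping schemas [8] are a related data-independent model. The lower bounds for data-dependent hashing in [9] restrict the description length of the hash functions. Theorem III.1 places no such restriction on the scheduler, and it allows adaptivity.

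The three information terms in $\Delta$ form the tension region of [11], a reparametrization of the Gray–Wyner region [10]. Our reduction to one coordinate is the standard one. What is new in Theorem IV.2 is that the exponent binds all schedulers. The boundary $\delta=0$ is the known database matching threshold [16].

**Sampling and containers.** Classical sampling theorems control the cut norm of a whole random submatrix [20], [21]. Lemma II.3 controls every small submatrix, with an error nearly linear in its number of rows and columns. Its proof combines the fingerprints of Kleitman and Winston [17] with multiplicative weights [22]. A squared logarithm appears in the independent-set counts of Alon and Rödl [18], and Nenadov [19] extends container counting to sparse induced subgraphs of locally dense graphs. Theorem IV.1 borrows the idea that the sheer number of subspaces creates structure in a random sample; see Błasiok et al. [23] and Conlon and Ferber [24].

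## VI. Conclusions

For random data with a known distribution and marked reference records, exact HSP solutions, adaptivity and transitivity together improve on the load of fixed blocking by at most a factor $O_\varepsilon((\log N/\log\log N)^2)$, up to $\varepsilon$ in recall. Some populations attain this factor. For i.i.d. attributes, the comparison determines the optimal query exponent.

These results do not conflict with the practical gains from adaptivity reported in [1], where the distribution is unknown and no references are given. Our constants are also large. Two questions remain open: how to construct near-optimal blocks efficiently, and how much adaptivity gains when entity profiles must be learned from the oracle.

## References

[1] L. Balzotti, D. Firmani, L. Gagliardelli, G. Simonini, "Entity resolution via batched oracle queries," arXiv:2606.24407, 2026.

[2] I. Fellegi, A. Sunter, "A theory for record linkage," *JASA*, 1969.

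[3] D. Firmani, B. Saha, D. Srivastava, "Online entity resolution using an oracle," *PVLDB*, 2016.

[4] J. Wang, T. Kraska, M. Franklin, J. Feng, "CrowdER: Crowdsourcing entity resolution," *PVLDB*, 2012.

[5] H. Black, A. Mazumdar, B. Saha, "Learning partitions with optimal query and round complexities," arXiv:2505.05009, 2025.

[6] S. Galhotra, D. Firmani, B. Saha, D. Srivastava, "Efficient and effective ER with progressive blocking," arXiv:2005.14326, 2020.

[7] M. Dubiner, "Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem," *IEEE Trans. Inf. Theory*, 2010.

[8] F. Afrati, A. Das Sarma, S. Salihoglu, J. Ullman, "Upper and lower bounds on the cost of a map-reduce computation," *PVLDB*, 2013.

[9] A. Andoni, I. Razenshteyn, "Tight lower bounds for data-dependent locality-sensitive hashing," *SoCG*, 2016.

[10] R. Gray, A. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, 1974.

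[11] V. Prabhakaran, M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

[12] A. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[13] A. El Gamal, Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[14] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, 1970.

[15] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Int. Zurich Seminar*, 2014.

[16] F. Shirani, S. Garg, E. Erkip, "A concentration of measure approach to database de-anonymization," *ISIT*, 2019.

[17] D. Kleitman, K. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[18] N. Alon, V. Rödl, "Sharp bounds for some multicolor Ramsey numbers," *Combinatorica*, 2005.

[19] R. Nenadov, "Counting sparse induced subgraphs in locally dense graphs," arXiv:2410.18581, 2024.

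[20] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, "Random sampling and approximation of MAX-CSPs," *JCSS*, 2003.

[21] M. Rudelson, R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *JACM*, 2007.

[22] S. Arora, E. Hazan, S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

[23] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," *FOCS*, 2019.

[24] D. Conlon, A. Ferber, "Lower bounds for multicolor Ramsey numbers," *Adv. Math.*, 2021.
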